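# On the Equivariance Error of Sampled Nonlinearities in Neural Networks on Homogeneous Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that are equivariant to a continuous group usually store their activations as band-limited functions and apply the nonlinearity at finitely many sample points. This step breaks equivariance. We determine by how much. Consider bandwidth $L$ on a $d$-dimensional homogeneous space of a compact connected Lie group, sampled at $N=\rho L^d$ points. For ReLU, GELU, SiLU, tanh and other standard nonlinearities, the least root mean square equivariance error of a random sampling scheme is of order $\rho^{-1/2-3/(2d)}$, with constants independent of $L$. A fixed point set attains the same rate on all inputs at once, up to a power of $\log\rho$. The lower bound allows arbitrary points, any linear read-out that passes low frequencies, and any nonlinear Lipschitz activation. For ReLU and $d\ge2$, the usual grids on the sphere, the rotation group and the torus have a strictly worse exponent.

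## 1 Introduction

Convolutional networks on the sphere, on the rotation group and on other continuous domains are built from two kinds of operations (Cohen et al., 2018; Esteves et al., 2018). The first is convolution, which can be computed exactly on finitely many Fourier coefficients. The second is a pointwise nonlinearity $\sigma$, which creates arbitrarily high frequencies. In practice one evaluates the activation $f$ at points $x_1,\dots,x_N$, applies $\sigma$, and returns to the band-limited space by a linear map:

$$\Phi(f)=\sum_{i=1}^N\sigma(f(x_i))\,\psi_i .\tag{1}$$

A finite set of points cannot be invariant under a connected transitive group, so (1) is in general only approximately equivariant. The error can be large. Cobb et al. (2021) measure relative errors of $0.34$ on the sphere and $0.37$ on the rotation group for a single ReLU. The usual remedy is to oversample, by an amount chosen through experiment.

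We ask how much oversampling is required and where the points should go. Informally, the answer is the following.

**Theorem 1 (informal).** *On a $d$-dimensional homogeneous space, relative equivariance error $\epsilon$ requires on the order of $\epsilon^{-2d/(d+3)}$ sample points per Fourier coefficient. This many suffice, at every bandwidth.*

The guarantees we know of in the network literature are upper bounds, such as $O(1/N)$ on the circle (de Haan et al., 2021), and exactness results for polynomial $\sigma$. There are two difficulties in going further. The dimension of the input space grows with $L$, and it must not enter the bounds. Also, the vectors $\psi_i$ can be arbitrarily large, so a lower bound cannot treat any contribution of the samples as negligible.

Sections 3–5 develop the general result, and Section 6 compares it with what is known for particular architectures. The closest earlier work is the theory of approximating zonoids by zonotopes (Bourgain, Lindenstrauss and Milman, 1989), where the same exponent occurs for linear functions on a sphere.

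## 2 Notation

Throughout, $G$ is a compact connected Lie group, $H$ is a closed subgroup, and $\mathcal X=G/H$ has dimension $d\ge1$. We write $dg$ and $\mu$ for the invariant probability measures on $G$ and $\mathcal X$, and $\|\cdot\|$ for the norm of $L^2(\mu)$. The group acts on functions by $(gf)(x)=f(g^{-1}x)$. We put $s_+=\max(s,0)$.

The positive constants $c,C$ may change from line to line. They may depend on $\mathcal X$ and $\sigma$, but never on $L$, $N$ or the layer.

## 3 Sampled nonlinearities in neural networks

### 3.1 Band-limited activations

Fix an $\mathrm{Ad}$-invariant inner product on the Lie algebra of $G$, with orthonormal basis $(X_i)$. An element $X$ of the Lie algebra acts on functions by $Xf(x)=\frac{d}{dt}f(\exp(tX)x)|_{t=0}$. The operator $\Delta=-\sum_iX_i^2$ is the Laplacian of the induced metric on $\mathcal X$.

Let $V_L$ be the span of the real eigenfunctions of $\Delta$ with eigenvalue at most $L^2$. Let $P_L$ be the orthogonal projection onto $V_L$, and let $K_x\in V_L$ represent evaluation at $x$.

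We assume $L\ge L_1$, where $L_1$ is the least bandwidth at which $V_L$ contains $d$ functions with linearly independent differentials at some point. On spheres, on $SO(3)$ and on the standard torus, $L_1$ is the first nonzero frequency. By Weyl's law $\dim V_L$ is of order $L^d$, so we call

$$\rho=N/L^d$$

the **oversampling ratio**.

The function $\sigma:\mathbb R\to\mathbb R$ is always Lipschitz and nonlinear, with $\sigma(0)=0$. The last condition is harmless, since a constant can be added to the output exactly.

**Definition 1.** A **sampled layer** is a map $\Phi:V_L\to V_L$ of the form $\Phi(f)=T\sigma(f)$, where

$$TB=\sum_{i=1}^NB(x_i)\psi_i\qquad(B\in C(\mathcal X))$$

for some $x_i\in\mathcal X$ and $\psi_i\in V_L$. It is a **quadrature layer** if $\psi_i=w_iK_{x_i}$ with weights $w_i\ge0$. In a **random** layer the $x_i$ and $\psi_i$ are random variables that do not depend on the input.

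Quadrature layers discretize the map $f\mapsto P_L\sigma(f)$, which is exactly equivariant.

### 3.2 Equivariance error

**Definition 2.** The **equivariance error** of a possibly random sampled layer is

$$\operatorname{err}(\Phi)=\sup_{g\in G}\ \sup_{0\ne f\in V_L}\frac{\big(\mathbb E\,\|\Phi(gf)-g\Phi(f)\|^2\big)^{1/2}}{\|f\|}.$$

For a deterministic layer this is the worst-case relative error. The zero layer has error zero, so we need a condition saying that the layer transmits its input. We express it through the average

$$\overline T=\int_Gg^{-1}Tg\,dg .$$

Equivariant linear maps on $G/H$ are convolutions and act separately on each Fourier component (Kondor and Trivedi, 2018). We use this fact in the following form.

**Proposition 1.** *The operator $\overline T$ maps every eigenspace of $\Delta$ into itself, and $\overline T=\overline TP_L$. For a quadrature layer, $\overline T=(\sum_iw_i)P_L$. If $T$ is the identity on $V_L$, then $\overline T=P_L$. For every $f\in V_L$,*

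$$\mathbb E\,\|(T-\overline T)\sigma(f)\|^2\le\operatorname{err}(\Phi)^2\,\|f\|^2 .\tag{2}$$

**Definition 3.** A sampled layer is **faithful** if, almost surely, $\|\overline Tu\|\ge\frac12\|u\|$ for all $u\in V_{L/2}$.

Quadrature layers of total weight at least $1/2$ are faithful. So are least-squares read-outs from points that determine the functions in $V_L$. Both remain faithful when followed by a low-pass filter that passes the lower half of the band.

## 4 Sampling on quotient spaces

A function in $V_L$ varies on the length scale $1/L$. We therefore cut $\mathcal X$ into pieces of that size and sample each piece separately.

### 4.1 Antithetic sampling

Choose the basis so that $X_1,\dots,X_d$ span the orthogonal complement of the Lie algebra of $H$. Let $Q=[-1,1]^d$ and $\Lambda=AL$, where $A\ge1$ is a large constant. For $a\in G$ define the chart

$$e_a(y)=a\exp(y_1X_1/\Lambda)\cdots\exp(y_dX_d/\Lambda)H,\qquad y\in Q .$$

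For $A$ large, $e_a$ is a diffeomorphism onto a set containing the ball of radius $1/(2\Lambda)$ about $aH$. After the metric is rescaled by $\Lambda$, the derivatives of $e_a$ and of its inverse are bounded uniformly in $a$ and $L$.

Take a maximal $1/(8\Lambda)$-separated set of points $aH$. The corresponding charts number at most $CL^d$ and have bounded overlap. Take bump functions equal to one on the balls of radius $1/(8\Lambda)$ about these points and supported in the balls of twice that radius, and divide them by their sum. Multiplying the resulting partition of unity by the Jacobians gives

$$\int_{\mathcal X}B\,d\mu=\Lambda^{-d}\sum_a\int_Q(B\circ e_a)\,\omega_a\,dy,\qquad\omega_a\ge0,\quad\|\omega_a\|_{C^2(Q)}\le C .\tag{3}$$

Now partition $Q$ into half-open cubes $q$ of side $h\le1/2$, where $2/h$ is an integer. Independently for each chart and cube, draw $y_q$ uniformly from $q$, and let $y_q'$ be its reflection in the centre of $q$. This is Haber's (1967) rule for numerical integration.

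**Definition 4.** The **antithetic layer** is the quadrature layer with the points $e_a(y)$, for $y\in\{y_q,y_q'\}$, and the weights $\frac12\Lambda^{-d}h^d\omega_a(y)$.

It uses at most $CL^dh^{-d}$ points.

### 4.2 Relationship to local regularity

Let $\mathcal H$ be the Hilbert space of smooth functions on $Q$ for which

$$\|F\|_*^2=\sum_{\gamma\in\mathbb N_0^d}2^{-|\gamma|}\,\|\partial^\gamma F\|_{L^2(Q)}^2<\infty .$$

This space does not depend on $L$. The next proposition uses it to remove the bandwidth from the problem.

**Proposition 2.** *For all $f\in V_L$, we have $\sum_a\|f\circ e_a\|_*^2\le C\Lambda^d\|f\|^2$.*

For $I\in C(Q)$, define the integration error in chart $a$ and an associated seminorm by

$$R_a(I)=\frac{h^d}2\sum_q\big[(I\omega_a)(y_q)+(I\omega_a)(y_q')\big]-\int_QI\omega_a\,dy,\qquad\mathcal N_a(I)=\sup_{\|U\|_*\le1}|R_a(IU)| .$$

**Proposition 3.** *Suppose that $\sigma'$ has bounded variation on $\mathbb R$. In each chart:*

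1. *For every $F\in\mathcal H$, $\ \mathbb E\,\mathcal N_a(\sigma(F))^2\le Ch^{d+3}\|F\|_*^2$.*
2. *With probability at least $1/2$, simultaneously for all $F\in\mathcal H$,*
$$\mathcal N_a(\sigma(F))^2\le Ch^{d+3}\log^{d+1}(1/h)\,\|F\|_*^2 .$$
*If $d=1$, this holds for every outcome and without the logarithm.*
3. *For every outcome, $|R_a(1)|\le Ch^2$.*

For ReLU the exponent has a simple origin. The zero set of $F$ typically meets about $h^{1-d}$ cubes, and each of them contributes an independent error of size $h^{d+1}$. The proofs of Propositions 1–3, including the case of degenerate zero sets, are in the Appendix.

## 5 Main result: the trade-off between oversampling and equivariance

**Theorem 1.** *Let $\sigma$ be Lipschitz and nonlinear with $\sigma(0)=0$, and put*

$$\alpha=\frac12+\frac3{2d}.$$

*There are constants $c,C,\rho_0$, depending only on $\mathcal X$ and $\sigma$, such that the following hold for all $L\ge L_1$ and $N=\rho L^d$.*

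**(a)** *If $\rho\ge1$, every faithful sampled layer with at most $N$ points, random or not, satisfies*
$$\operatorname{err}(\Phi)\ge c\,\rho^{-\alpha}.$$

**(b)** *If $\sigma'$ has bounded variation and $\rho\ge\rho_0$, there is a faithful antithetic layer with at most $N$ points and*
$$\operatorname{err}(\Phi)\le C\rho^{-\alpha}.$$

**(c)** *Under the hypotheses of (b), there is a faithful deterministic quadrature layer with at most $N$ points and*
$$\operatorname{err}(\Phi)\le C\rho^{-\alpha}(\log\rho)^{(d+1)/2}.$$
*For $d=1$ the logarithm can be omitted.*

The variation hypothesis holds for ReLU, leaky ReLU, ELU, GELU, SiLU and tanh, and for softplus and the sigmoid after centring.

**Proof of Theorem 1 (upper bounds).** Choose $h$ of order $\rho^{-1/d}$ so that the antithetic layer has at most $N$ points. By (3) and Proposition 3(3), its total weight is $1+O(h^2)$. For $\rho_0$ large, Proposition 1 shows that every outcome is faithful.

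For $f,u\in V_L$, write $F_a=f\circ e_a$ and $U_a=u\circ e_a$. By (3),

$$\langle\Phi(f)-P_L\sigma(f),\,u\rangle=\Lambda^{-d}\sum_aR_a\big(\sigma(F_a)U_a\big).$$

Apply the Cauchy–Schwarz inequality, and then Proposition 2 to $u$. This gives

$$\|\Phi(f)-P_L\sigma(f)\|^2\le C\Lambda^{-d}\sum_a\mathcal N_a(\sigma(F_a))^2 .\tag{4}$$

Proposition 3(1) and Proposition 2, now applied to $f$, yield

$$\mathbb E\,\|\Phi(f)-P_L\sigma(f)\|^2\le Ch^{d+3}\|f\|^2\le C\rho^{-2\alpha}\|f\|^2 .$$

Since $P_L\sigma(gf)=gP_L\sigma(f)$, using this estimate for both $f$ and $gf$ proves (b).

For (c), fix in each chart an outcome satisfying Proposition 3(2), and use (4) again. The choices are made chart by chart, so the number of charts does not enter the bound. ∎

Part (a) needs harmonic analysis and is proved in Appendix E. Its method also identifies a weakness of grids, whose points lie on few parallel hypersurfaces.

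**Theorem 2.** *Let $\sigma$ be ReLU and let $\ell\in V_{L_1}$ be nonconstant. Suppose that $\ell$ takes at most $r\ge L$ distinct values at the points of a faithful deterministic layer $\Phi$. Then*

$$\operatorname{err}(\Phi)\ge c\,(L/r)^2,$$

*where $c$ depends only on $\mathcal X$ and $\ell$.*

If $r=O(N^{1/d})$, the error is at least of order $\rho^{-2/d}$. For $d\ge2$ we have $2/d<\alpha$. The proof is in Appendix F.

## 6 Examples of sampled nonlinearities in neural networks

### 6.1 Planar rotations and gauge equivariance

De Haan et al. (2021) apply the nonlinearity at $N$ equally spaced angles and prove an $O(1/N)$ bound for Lipschitz $\sigma$. Franzen and Wand (2021) obtain exact equivariance for polynomial $\sigma$. Here $d=1$, and Theorem 1 gives the exact order $(L/N)^2$ for both random and deterministic layers.

Nonlinear polynomials avoid the lower bound because they are not Lipschitz. Smoothness alone does not avoid it. This last statement relies on Definition 2 allowing inputs of every amplitude: on inputs of bounded amplitude, a smooth nonlinearity can converge faster. For ReLU the amplitude is irrelevant.

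### 6.2 Networks on the sphere and the rotation group

Layers of the form (1) occur in spherical CNNs (Cohen et al., 2018; Esteves et al., 2018), steerable networks (Cesa et al., 2022), interatomic models (Passaro and Zitnick, 2023) and spherical neural operators (Bonev et al., 2023). A recent survey gives exactness conditions for polynomial nonlinearities and otherwise recommends grid refinement and rotation tests (arXiv:2612.19084, §9.3). Williamson et al. (2026) identify the nonlinearity as the likely source of their residual equivariance error.

Equiangular, Gauss–Legendre and HEALPix grids have $O(\sqrt N)$ latitudes, so Theorem 2 applies with $\ell$ the height function. For Euler angle grids on $SO(3)$, take $\ell$ to be the cosine of the middle angle. For ReLU, the numbers of points needed to reach error $\epsilon$ compare as follows.

| Space | Optimal random layer | Fixed standard grid |
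|---|---|---|
| $S^2$ or $\mathbb T^2$ | $\Theta(L^2\epsilon^{-4/5})$ | $\Omega(L^2\epsilon^{-1})$ |
| $SO(3)$ or $\mathbb T^3$ | $\Theta(L^3\epsilon^{-1})$ | $\Omega(L^3\epsilon^{-3/2})$ |

A well-chosen fixed point set matches the middle column up to a power of $\log(1/\epsilon)$. No faithful read-out, learned or otherwise, improves the last column.

### 6.3 Alias-free CNNs and Fourier neural operators

On the torus, equivariance means equivariance to continuous translations. Karras et al. (2021) approach it by upsampling on a regular grid before the nonlinearity. Lanthaler et al. (2024) bound the grid discretization error of Fourier neural operators in terms of Sobolev regularity. Theorem 2, with $\ell(x)=\cos x_1$, shows that regular upsampling has a suboptimal worst-case exponent for ReLU in two or more dimensions. The idea of using jitter against aliasing is old in computer graphics (Cook, 1986).

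### 6.4 Zonoids and shallow networks

Restrict the input to linear functions on $S^d$, take $\sigma(s)=|s|$, and keep only the mean of the output. The problem then becomes that of approximating a ball by a zonotope with $N$ generators. Bourgain, Lindenstrauss and Milman (1989) proved the lower bound $N^{-\alpha}$ using spherical harmonics. Bourgain and Lindenstrauss (1988) matched it up to a logarithm by sampling within small cells. Matoušek (1996) and Siegel (2023) removed the logarithm. Bach (2017) and Siegel and Xu (2024) obtain related rates for shallow networks.

Our proofs build on both the harmonic and the sampling arguments. Those results concern a fixed input dimension. Applied directly to $V_L$, the general zonoid bounds have $\dim V_L-1$ in place of $d$ in the exponent. Theorem 1 depends on the bandwidth only through $\rho$, and covers general homogeneous spaces, function-valued outputs and nonlinearities that are not homogeneous.

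## 7 Conclusions

For the standard nonlinearities, the best attainable equivariance error of a sampled layer is governed by the oversampling ratio and the dimension of the domain. Its exponent is $1/2+3/(2d)$. Antithetic sampling attains it, and no Lipschitz nonlinearity improves it.

For random layers, and for deterministic layers on the circle, our bounds match up to constants. For deterministic layers with $d\ge2$ they differ by a power of $\log\rho$, and we have not determined whether such a factor is necessary.

# Appendix

## A Background from harmonic analysis

**Derivatives.** The $X_i$ are skew-adjoint and commute with $\Delta$. Put

$$|D^jf|^2=\sum_{i_1,\dots,i_j}|X_{i_1}\cdots X_{i_j}f|^2 .$$

For $f\in V_L$, integration by parts gives

$$\int|D^jf|^2\,d\mu=\langle\Delta^jf,f\rangle\le L^{2j}\|f\|^2 .\tag{5}$$

**Products.** We have $V_LV_{L'}\subseteq V_{L+L'}$. Indeed, for $t\in V_L\otimes V_{L'}$ the triangle inequality gives

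$$\Big(\sum_i\|(X_i\otimes1+1\otimes X_i)t\|^2\Big)^{1/2}\le(L+L')\|t\| .$$

The Casimir operator of the tensor product therefore has eigenvalues at most $(L+L')^2$. Multiplication of functions intertwines it with $\Delta$.

**Density.** Finite sums of eigenfunctions are dense in $C^1(\mathcal X)$. Embeddings form an open set in the $C^1$ topology, so there is an embedding $\iota$ of $\mathcal X$ in a Euclidean space whose coordinates are band-limited. In particular $L_1$ is finite.

**The Funk–Hecke formula.** Let $d\theta$ be the uniform probability measure on $S^p$, where $p\ge1$. There are finite signed measures $\pi_j$ on $[-1,1]$, without atoms, such that

$$\int F(\theta\cdot v)\,Y(\theta)\,d\theta=Y(v)\int F\,d\pi_j\qquad(v\in S^p)$$

for every bounded measurable $F$ and every spherical harmonic $Y$ of degree $j$. Let $\varepsilon\in\{0,1\}$, $j\equiv\varepsilon\pmod2$ and $\operatorname{Re}s>0$. Then

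$$c_j(s):=\int|t|^s\operatorname{sgn}(t)^\varepsilon\,d\pi_j(t)=\frac{\Gamma(\frac{p+1}2)\,\Gamma(s+1)}{2^s\,\Gamma(\frac{s-j+2}2)\,\Gamma(\frac{s+j+p+1}2)} .\tag{6}$$

These are the classical multipliers of the generalized cosine transforms (see Rubin, 2015). The formula follows from Rodrigues' formula by $j$ integrations by parts when $\operatorname{Re}s>j$, and then by analytic continuation.

## B Proof of Proposition 1

The operator $\overline T:C(\mathcal X)\to V_L$ is continuous and commutes with $G$. It therefore commutes with each $X_i$, and with $\Delta$, on smooth functions. So it preserves eigenspaces. Its range lies in $V_L$, so it vanishes on the eigenspaces outside $V_L$. By density, $\overline T=\overline TP_L$.

If $T$ is the identity on $V_L$, then so is $\overline T$. The claim about quadrature layers follows from

$$\int_G(gB)(x)\,g^{-1}K_x\,dg=\int_GB(g^{-1}x)\,K_{g^{-1}x}\,dg=P_LB .$$

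Finally,

$$(T-\overline T)\sigma(f)=\int_G\big[\Phi(f)-g^{-1}\Phi(gf)\big]\,dg,$$

and (2) follows from Jensen's inequality. ∎

## C Proof of Proposition 2

Fix $a$ and $y$, and put

$$Y_i=\operatorname{Ad}\Big(a\prod_{j<i}\exp(y_jX_j/\Lambda)\Big)X_i .$$

These are unit vectors, and

$$e_a(y+s)=\exp(s_1Y_1/\Lambda)\cdots\exp(s_dY_d/\Lambda)\,e_a(y).$$

Differentiating at $s=0$ and using the Cauchy–Schwarz inequality gives

$$|\partial^\gamma(f\circ e_a)(y)|\le\Lambda^{-|\gamma|}\,|D^{|\gamma|}f|(e_a(y)).$$

The charts have bounded overlap and Jacobians of order $\Lambda^{-d}$. By (5) and $L\le\Lambda$,

$$\sum_a\|\partial^\gamma(f\circ e_a)\|_{L^2(Q)}^2\le C\Lambda^d\|f\|^2,$$

with $C$ independent of $\gamma$. Multiply by $2^{-|\gamma|}$ and sum over $\gamma$. ∎

## D Proof of Proposition 3

The Sobolev embedding theorem, applied to $\partial^\gamma F$, gives

$$\sup_Q|\partial^\gamma F|\le C\,2^{|\gamma|/2}\,\|F\|_* .\tag{7}$$

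We first estimate the contribution of the zero set. For $\|F\|_*\le1$, put $D_q=h^2+\sup_q|F|$ if $F$ has a zero in $q$, and $D_q=h^2$ otherwise.

**Lemma 1.** *We have $\sum_qD_q^2\le Ch^{3-d}$. If $d=1$, then also $\sum_qD_q\le Ch$.*

**Proof.** By (7), after dividing $F$ by a constant we may assume that its gradient and Hessian have norm at most one. In each cube containing a zero, choose one zero $z_q$ and put $s_q=|\nabla F(z_q)|$. Then $D_q\le Ch(s_q+h)$.

The cubes with no zero or with $s_q\le h$ contribute at most $Ch^{4-d}$ to $\sum D_q^2$.

Now fix $s=2^nh\le1$ with $n\ge0$, and count the cubes with $s<s_q\le2s$. Cover $Q$ by $Cs^{-d}$ boxes of diameter at most $s/(2\sqrt d)$. Suppose a box contains one of the corresponding zeros. Throughout that box $|\nabla F|\le3s$, and some partial derivative satisfies $|\partial_iF|\ge s/(2\sqrt d)$. By the mean value theorem, any two zeros $y,y'$ in the box satisfy

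$$|y_i-y_i'|\le6\sqrt d\,\Big(\sum_{j\ne i}|y_j-y_j'|^2\Big)^{1/2}.$$

The zeros in the box thus meet only $O(1)$ cubes in each column parallel to the $i$th axis. They meet at most $C(s/h)^{d-1}$ cubes in all.

Hence there are at most $Ch^{1-d}/s$ cubes with $s<s_q\le2s$, and they contribute at most $Ch^{3-d}s$. Summing over the dyadic values of $s$ proves the first claim.

If $d=1$, Rolle's theorem gives a zero of $F'$ between any two consecutive chosen zeros. Each $s_q$ except the last is therefore at most the distance to the next chosen zero. Thus $\sum s_q\le3$, which gives the second claim. ∎

**Lemma 2.** *For $0<\delta\le1/2$, the unit ball of $\mathcal H$ has a $\delta$-net in the supremum norm with at most $\exp(C\log^{d+1}(1/\delta))$ elements.*

**Proof.** By (7), a function in the ball differs from its Taylor polynomial of degree less than $J$ by at most $C(\sqrt2\,d)^J/J!$. This is at most $\delta/4$ for some $J\le C\log(1/\delta)$.

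These polynomials are uniformly bounded and lie in a space of dimension at most $J^d$. A volume comparison covers them by $(C/\delta)^{J^d}$ balls of radius $\delta/4$. Double the radii, and choose one element of the unit ball of $\mathcal H$ from each enlarged ball that contains one. ∎

**Proof of Proposition 3.** Write $R_a=\sum_qR_{a,q}$, with one term for each cube. The terms are independent and have mean zero. Also, $R_{a,q}(I)=0$ whenever $I\omega_a$ is affine on $q$. Consequently,

$$|R_{a,q}(I)|\le2h^d\inf_{P\text{ affine}}\ \sup_q|I\omega_a-P| .\tag{8}$$

Taking $I=1$ and summing proves part 3.

*The case of ReLU.* By homogeneity, assume $\|F\|_*\le1$. Let $Z_q\in\mathcal H^*$ be the functional $U\mapsto R_{a,q}(F_+U)$, and let $\|U\|_*\le1$.

If $F$ has no zero in $q$, then $F_+$ equals $F$ or $0$ on $q$. So $F_+U\omega_a$ is within $Ch^2$ of an affine function there. If $F$ has a zero in $q$, take $P=0$ in (8). In both cases,

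$$\|Z_q\|_{\mathcal H^*}\le Ch^dD_q .$$

The $Z_q$ are independent centred vectors in a Hilbert space. Lemma 1 therefore gives

$$\mathbb E\,\mathcal N_a(F_+)^2=\sum_q\mathbb E\|Z_q\|_{\mathcal H^*}^2\le Ch^{d+3},$$

which is part 1. When $d=1$, the triangle inequality and Lemma 1 give $\mathcal N_a(F_+)\le Ch^2$ for every outcome.

For part 2 in general, put $\delta=h^{(d+3)/2}$. For fixed $F,U$ in the unit ball, Hoeffding's inequality gives

$$\Pr\big(|R_a(F_+U)|>t\delta\big)\le2e^{-ct^2}.$$

Take $t=C\log^{(d+1)/2}(1/h)$ with $C$ large. A union bound shows that, with probability at least $1/2$, we have $|R_a(F_+U)|\le t\delta$ for all pairs from the net of Lemma 2. Since $|R_a(I)|\le C\sup|I|$, passing from the net to the whole ball costs only $C\delta$.

*General $\sigma$.* Let $\mathcal N$ denote either $\mathcal N_a$ or $(\mathbb E\,\mathcal N_a^2)^{1/2}$. Both are continuous seminorms on $C(Q)$. Suppose that $\mathcal N(F_+)\le\kappa\|F\|_*$ for all $F\in\mathcal H$.

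Because $\sigma''$ is a finite signed measure,

$$\sigma(s)=\sigma'(-\infty)\,s+\int r_b(s)\,\sigma''(db),\qquad r_b(s)=(s-b)_+-(-b)_+ .$$

The identity $F=F_+-(-F)_+$ gives $\mathcal N(F)\le2\kappa\|F\|_*$. If $|b|>\sup|F|$, then $r_b(F)$ equals $0$ or $F$. Otherwise $|b|\le C\|F\|_*$ by (7), and the hypothesis applies to $F-b$ and to the constant $-b$.

Thus $\mathcal N(r_b(F))\le C\kappa\|F\|_*$ for every $b$. Integrating gives $\mathcal N(\sigma(F))\le C\kappa\|F\|_*$. ∎

## E Proof of Theorem 1: the lower bound

As in Bakhvalov's (1959) method for quadrature, we construct a function $B$ that vanishes at every sample point. Then $TB=0$, however large the $\psi_i$ are, while $\overline TB$ is not small. To use (2), we must write $B$ exactly as a superposition of functions $\sigma(f)$ with $f\in V_L$, and control the coefficients. The following lemmas provide this.

**Lemma 3 (localization).** *For all $y\in\mathcal X$ and $L\ge L_1$, there is $\varphi\in V_{(L-L_1)/2}$ with $0\le\varphi\le1$ and*

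$$1-CL^2\operatorname{dist}(x,y)^2\le\varphi(x)\le C\big(1+L\operatorname{dist}(x,y)\big)^{-2d}.$$

*In particular, $\|(1+L\operatorname{dist}(\cdot,y))\,\varphi\|\le CL^{-d/2}$.*

**Proof.** Define $\vartheta(x)\in[0,\pi/2]$ by

$$\cos\vartheta(x)=1-c\,|\iota(x)-\iota(y)|^2,$$

with $c$ small. Then $\vartheta$ is comparable to $\operatorname{dist}(\cdot,y)$, and $\cos\vartheta\in V_{L_2}$ for a constant $L_2$ independent of $y$.

The normalized Fejér kernel

$$F_J(\vartheta)=\Big|\frac1J\sum_{n=0}^{J-1}e^{in\vartheta}\Big|^2$$

is a polynomial of degree $J-1$ in $\cos\vartheta$. It satisfies

$$1-J^2\vartheta^2/2\le F_J(\vartheta)\le\min\{1,(\pi/J\vartheta)^2\}.$$

Take $J=1+\lfloor(L-L_1)/(2dL_2)\rfloor$, which is comparable to $L$, and put $\varphi=F_J(\vartheta)^d$. The product rule in Appendix A gives the bandwidth. The norm bound follows by integration, since $4d-2>d$. ∎

For $\varepsilon\in\{0,1\}$, write

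$$\sigma_\varepsilon(s)=\tfrac12\big(\sigma(s)+(-1)^\varepsilon\sigma(-s)\big)=|s|\operatorname{sgn}(s)^\varepsilon\,m_\varepsilon(\log|s|).$$

The functions $m_\varepsilon$ are bounded and continuous, because $\sigma$ is Lipschitz and $\sigma(0)=0$. Our Fourier convention is $\widehat k(\tau)=\int k(u)e^{-i\tau u}\,du$. From here on, functions may be complex valued and operators are extended complex linearly.

**Lemma 4.** *There are $\varepsilon\in\{0,1\}$ and a Schwartz function $k$ such that $\eta=m_\varepsilon*k$ satisfies $\eta(0)=1$, the transform $\widehat k$ has compact support, and $0\notin\operatorname{supp}\widehat k$ if $\varepsilon=1$.*

**Proof.** Suppose $m_0\ne0$. Schwartz functions with compactly supported transform are dense in $L^1$, so one of them has $m_0*k\ne0$.

Otherwise $\sigma$ is odd, and $m_1$ is nonconstant since $\sigma$ is nonlinear. If $m_1*k=0$ for every $k$ with $\widehat k\in C_c^\infty(\mathbb R\setminus\{0\})$, then the distribution $\widehat{m_1}$ is supported at zero. This makes $m_1$ a bounded polynomial, hence constant, a contradiction.

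In either case, translate $k$ and multiply it by a scalar to obtain $\eta(0)=1$. ∎

Fix $\varepsilon$, $k$ and $\eta$. The function $\eta$ is bounded and continuous. For ReLU we have $\varepsilon=0$ and $\eta\equiv1$.

**Lemma 5 (superposition).** *Let $p\ge1$, $\nu=(p+3)/2$ and $M\ge1$. Let $\beta\in C^\infty(S^p)$ satisfy*

$$\beta(-v)=(-1)^\varepsilon\beta(v),\qquad|\beta|\le1,\qquad\|\beta\|_{C^{2p+2}}\le C_0M^{2p+2}.$$

*Then there is $\Xi\in L^1(\mathbb R\times S^p)$ such that, for all $v\in\mathbb R^{p+1}$,*

$$|v|\,\eta(\log|v|)\,\beta(v/|v|)=\int_{\mathbb R}\int_{S^p}\Xi(u,\theta)\,e^u\sigma_\varepsilon(e^{-u}\,\theta\cdot v)\,d\theta\,du,\tag{9}$$

*where the left side is read as zero at $v=0$. Moreover, $\|\Xi(u,\cdot)\|_{L^2(S^p)}\le W(u)$ for a function $W$ that does not depend on $\beta$ and satisfies $\int W\le CM^\nu$. The constant may depend on $p$ and $C_0$.*

**Proof.** Expand $\beta=\sum_j\beta_j$ in spherical harmonics. Only degrees $j\equiv\varepsilon\pmod2$ occur.

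By (6), for real $\tau$ the number $c_j(1+i\tau)$ vanishes only when $\tau=0$ and $j\ge3$ is odd. We may therefore define Schwartz functions $k_j$ by

$$\widehat k_j(\tau)=\widehat k(\tau)/c_j(1+i\tau).$$

Set $\Xi(u,\theta)=\sum_jk_j(u)\beta_j(\theta)$.

*The size of $\Xi$.* The reflection formula turns (6) into

$$c_j(s)=\frac{\Gamma(\frac{p+1}2)\Gamma(s+1)}{2^s\pi}\,\sin\frac{\pi(j-s)}2\;\frac{\Gamma(\frac{j-s}2)}{\Gamma(\frac{j+s+p+1}2)} .$$

By Stirling's formula, the last ratio is asymptotic to $(j/2)^{-s-(p+1)/2}$, locally uniformly in $s$. At $s=1+i\tau$, the sine is $\pm\cosh(\pi\tau/2)$ for even $j$ and $\pm i\sinh(\pi\tau/2)$ for odd $j$. It follows that the functions

$$a_j(\tau)=\frac{(1+j)^{-\nu-i\tau}}{c_j(1+i\tau)},\qquad j\equiv\varepsilon\pmod2,$$

are holomorphic and uniformly bounded on a fixed complex neighbourhood of $\operatorname{supp}\widehat k$. By Cauchy's estimates, their first two derivatives are uniformly bounded on that support.

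We have $\widehat k_j=(1+j)^{\nu+i\tau}a_j\widehat k$. Integrating by parts twice in the Fourier inversion formula gives

$$|k_j(u)|\le C(1+j)^\nu\big(1+|u+\log(1+j)|\big)^{-2}.$$

Consider the part of $\beta$ with $2^n\le1+j<2^{n+1}$. Applying the spherical Laplacian $p+1$ times shows that its $L^2$ norm is at most $C\min\{1,(M/2^n)^{2p+2}\}$. So we may take

$$W(u)=C\sum_{n\ge0}2^{n\nu}\min\{1,(M/2^n)^{2p+2}\}\,\big(1+|u+n\log2|\big)^{-2}.$$

Since $0<\nu<2p+2$, its integral is at most $CM^\nu$. The same estimates show that the series for $\Xi$ converges in $L^1$.

*The identity.* Let $\zeta_j$ be the image of the measure $|t|\operatorname{sgn}(t)^\varepsilon\,d\pi_j(t)$ under $t\mapsto-\log|t|$. Its Fourier transform is $c_j(1+i\tau)$, so $k_j*\zeta_j=k$.

For $v\ne0$ and $t=\theta\cdot v/|v|$,

$$e^u\sigma_\varepsilon(e^{-u}\,\theta\cdot v)=|v|\,|t|\operatorname{sgn}(t)^\varepsilon\,m_\varepsilon\big(\log|v|+\log|t|-u\big).$$

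By the Funk–Hecke formula, the $j$th term of $\Xi$ contributes

$$|v|\,\beta_j(v/|v|)\,(m_\varepsilon*k_j*\zeta_j)(\log|v|)=|v|\,\eta(\log|v|)\,\beta_j(v/|v|)$$

to the right side of (9). The kernel in (9) is bounded by $C|v|$, and the expansion of the smooth function $\beta$ converges uniformly. Summing over $j$ proves (9). ∎

The next lemma combines these ingredients. Fix $p\ge1$, a constant $\delta\in(0,1]$, and a map $\ell:\mathcal X\to\mathbb R^p$ with components in $V_{L_1}$. For $y\in\mathcal X$, let $\varphi$ have the properties in Lemma 3, and put

$$z(x)=L\big(\ell(x)-\ell(y)\big),\qquad v(x)=\varphi(x)\,(1,z(x))\in\mathbb R^{p+1}.$$

Call a smooth function $b:\mathbb R^p\to[0,1]$ **admissible** if it is supported in $I_\delta=[-\delta,\delta]^p$ and $\int b\ge\delta^p/2$. For such a function define

$$B_b(x)=|v(x)|\,\eta(\log|v(x)|)\,b(z(x)).$$

**Lemma 6.** *Suppose that*

$$\Big|\int B_b\,\varphi\,d\mu\Big|\ge c_0L^{-d}\quad\text{for every admissible }b.\tag{10}$$

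*Let $\Phi$ be faithful and let $M\ge1$ be an integer. Suppose that, with probability at least $1/2$, the set $\{z(x_i)\}\cap I_\delta$ has at most $M^p$ elements. Then*

$$\operatorname{err}(\Phi)\ge cM^{-(p+3)/2},$$

*where $c$ may also depend on $c_0$, $\delta$, $p$ and the Lipschitz constant of $\ell$.*

**Proof.** For $\theta\in S^p$, let $f_\theta(x)=\theta\cdot v(x)$. The product rule gives $f_\theta\in V_L$. Since $|z|\le CL\operatorname{dist}(\cdot,y)$, Lemma 3 gives $\|f_\theta\|\le CL^{-d/2}$.

Divide $I_\delta$ into $(2M)^p$ equal cubes. On the stated event, at least half of them contain no $z(x_i)$ in their interior. Inside each of these, place a rescaled copy of a fixed smooth bump that equals one on the concentric cube of half the side. The sum $b$ of these bumps is admissible and vanishes at every $z(x_i)$. Hence $TB_b=0$.

Proposition 1, faithfulness, the inclusion $\varphi\in V_{L/2}$ and (10) now give

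$$\|(T-\overline T)B_b\|=\|\overline TB_b\|\ge\tfrac12\|P_{L/2}B_b\|\ge\frac{|\int B_b\varphi\,d\mu|}{2\|\varphi\|}\ge cL^{-d/2}.$$

Define $\beta(v_0,v')=\operatorname{sgn}(v_0)^\varepsilon\,b(v'/v_0)$ on $S^p$, extended by zero across $v_0=0$. It satisfies the hypotheses of Lemma 5, with $C_0$ depending only on $p$ and $\delta$. By (9),

$$B_b=\iint\Xi(u,\theta)\,e^u\sigma_\varepsilon(e^{-u}f_\theta)\,d\theta\,du .$$

Thus, with probability at least $1/2$,

$$cL^{-d/2}\le\int_{\mathbb R}W(u)\Big(\int_{S^p}\big\|(T-\overline T)\,e^u\sigma_\varepsilon(e^{-u}f_\theta)\big\|^2d\theta\Big)^{1/2}du .$$

Neither $W$ nor the inputs $\pm e^{-u}f_\theta$ depend on the outcome. Take expectations, and use Jensen's inequality and (2). We obtain

$$\tfrac12cL^{-d/2}\le C\operatorname{err}(\Phi)\,L^{-d/2}\int W\le C\operatorname{err}(\Phi)\,L^{-d/2}M^{(p+3)/2}.\qquad∎$$

**Proof of Theorem 1(a).** Take $p=d$. By the definition of $L_1$, we can choose $\ell$ to be a local diffeomorphism at some point. Its image has positive measure, so by Sard's theorem it contains a regular value $\ell(y)$. The fibre $Z=\ell^{-1}(\ell(y))$ is finite, and compactness gives

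$$|\ell(x)-\ell(y)|\ge c\operatorname{dist}(x,Z).$$

Consequently the set $S=\{x:z(x)\in I_\delta\}$ lies within distance $C\delta/L$ of $Z$, and $\mu(S)\le CL^{-d}$.

*Verification of (10).* Choose $\delta$ small, independently of $L$, so that the following hold.

- The part $S_y$ of $S$ near $y$ is mapped diffeomorphically onto $I_\delta$ by $z$, with Jacobian of order $L^d$.
- The rest of $S$ is at distance at least $c$ from $y$.
- On $S_y$, we have $\varphi\ge1/2$ and $\operatorname{Re}\eta(\log|v|)\ge1/2$.
- For $z\in I_\delta$, we have $\operatorname{Re}\eta(\frac12\log(1+|z|^2))\ge1/2$.

The last two conditions can be met by Lemma 3, because $\eta$ is continuous and $\eta(0)=1$.

The integral of $B_b\varphi$ over $S_y$ then has real part at least $cL^{-d}$. On $S\setminus S_y$ we have $|B_b\varphi|\le C\varphi^2\le CL^{-4d}$. This proves (10) for all $L$ above some constant $L_0$.

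For $L_1\le L\le L_0$, use $\varphi\equiv1$ instead. It has the properties in Lemma 3, with constants depending on $L_0$. Now $\operatorname{Re}B_b\ge b(z)/2$ everywhere, and integration over $S_y$ again gives (10).

*Choice of location.* By invariance of $\mu$,

$$\int_G\mathbb E\,\#\{i:g^{-1}x_i\in S\}\,dg\le N\mu(S)\le C\rho .$$

Choose $g$ for which the expectation is at most $C\rho$. Replace $\ell,\varphi,y$ by $g\ell,g\varphi,gy$. This changes none of the constants.

By Markov's inequality, the remaining hypothesis of Lemma 6 holds with $M=\lceil(2C\rho)^{1/d}\rceil$. Since $\rho\ge1$,

$$\operatorname{err}(\Phi)\ge cM^{-(d+3)/2}\ge c\,\rho^{-(d+3)/(2d)}.\qquad∎$$

## F Proof of Theorem 2

We use Lemma 6 with $p=1$. The critical values of $\ell$ form a compact null set, so its range contains a compact interval $I$ of regular values with positive length.

Average over $t\in I$. For some $t$, at most $Cr/L$ of the distinct values $\ell(x_i)$ lie in $[t-1/L,\,t+1/L]$. Choose $y$ with $\ell(y)=t$.

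The gradient of $\ell$ is bounded away from zero on $\ell^{-1}(I)$. Hence $\ell$ is one of the coordinates of a chart about $y$ whose size and distortion are controlled uniformly in $y$. By Lemma 3, $\varphi\ge1/2$ on a ball of radius $c/L$ about $y$. For a small constant $\delta$, the image under $z=L(\ell-t)$ of the restriction of $\mu$ to this ball has density at least $cL^{-d}$ on $[-\delta,\delta]$.

For ReLU, $\eta\equiv1$, so $B_b\varphi\ge\varphi^2\,b(z)\ge0$ everywhere. This proves (10). Lemma 6, with $M=\lceil Cr/L\rceil$, gives

$$\operatorname{err}(\Phi)\ge cM^{-2}\ge c\,(L/r)^2.\qquad∎$$
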